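\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}

\title{Sharp bounds for the Pareto curve of relaxed regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the Pareto curve of the problem $\min_x\|Ax-b\|_2$ subject to $\|Lx\|_p\le\tau$ with that of its relaxation by Sparse Relaxed Regularized Regression (SR3), in which $y=Lx$ is replaced by a quadratic penalty with weight $\kappa$. For problems in standard form, Luiken and van Leeuwen expanded the distance between the curves to first order in $1/\kappa$, with a remainder that depends on $A$. We prove an expansion that holds for every $L$ and every $\kappa>0$, with a remainder bound that depends on neither $A$ nor $L$. The worst-case remainder has exact order $\kappa^{-2}$ for $4/3\le p<\infty$, $\kappa^{-p/(2-p)}$ for $1\le p<4/3$, and $\kappa^{-1}$ for $p=\infty$. For each fixed problem it is $\mathcal O(\kappa^{-2})$ for all $p$. Furthermore, we answer their question whether the corners of the two curves coincide. A pronounced corner at residual level $\sigma$ moves by $\mathcal O(\sigma/\sqrt\kappa)$, with optimal dependence on the dimension. In general the answer is negative: for $p=1$, any two Pareto curves of invertible problems with a common endpoint are, up to vertical scaling, the original and the relaxed curve of a single problem.
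\end{abstract}

\section{Introduction}
In a linear inverse problem one reconstructs an unknown $x$ from data $b\approx Ax$. Deconvolution, tomography and compressed sensing are familiar instances. The data alone rarely determine a stable reconstruction, and a common remedy is to limit the size of $Lx$ for a suitable operator $L$. The trade-off between this limit and the data fit is recorded by the \emph{Pareto curve}
\begin{equation}\label{eq:orig}
\phi_\infty(\tau)=\min_x\|Ax-b\|_2\quad\text{s.t.}\quad\|Lx\|\le\tau .
\end{equation}
Here $A\in\R^{m\times n}$, $L\in\R^{d\times n}$, $b\ne0$, and $\|\cdot\|$ is a norm on $\R^d$, typically an $\ell_p$-norm. A popular rule selects $\tau$ at the corner of this curve. We refer to \cite{HansenOLeary} for the Euclidean case, and to \cite{BergFriedlander,Aravkin} for the convexity and the derivative of $\phi_\infty$.

Tracing the curve requires many solves of \eqref{eq:orig}. The method SR3 of Zheng et al.\ \cite{Zheng} moves the constraint to an auxiliary variable, which often makes these solves cheaper. Its Pareto curve is given by
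\begin{equation}\label{eq:relaxed}
\phi_\kappa(\tau)^2=\min_{x,y}\|Ax-b\|_2^2+\kappa\|Lx-y\|_2^2\quad\text{s.t.}\quad\|y\|\le\tau .
\end{equation}
We write $(\bar x_\kappa,\bar y_\kappa)$ for a minimizer. Taking $y=Lx$ shows that $\phi_\kappa\le\phi_\infty$.

Luiken and van Leeuwen \cite{LvL} proposed to use $\phi_\kappa$ in place of $\phi_\infty$. Their theorem on the two curves \cite[Thm.~3.1]{LvL} states that, for $L=I$ and an $\ell_p$-norm,
\begin{equation}\label{eq:LvL}
\phi_\infty(\tau)^2-\phi_\kappa(\tau)^2=\kappa^{-1}\|A^T(b-A\bar y_\kappa)\|_2^2+\mathcal O(\kappa^{-2}).
\end{equation}
Other operators $L$ are handled by a transformation to standard form. The proof expands $(A^TA+\kappa I)^{-1}$ in a Neumann series, so it concerns the range $\kappa\gg\|A\|_2^2$, in which relaxation hardly improves the conditioning \cite[Thm.~1]{Zheng}. They also observed numerically that the corners of the two curves agree, and left a proof as an open problem.

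Several related comparisons are known. Replacing a Lipschitz penalty by its Moreau envelope changes the optimal value by $\mathcal O(1/\kappa)$ whatever the operators are \cite{BeckTeboulle}. Tan et al.\ \cite{Tan} study the complexity and the recovery error of this relaxation for the analysis LASSO, and Grasmair et al.\ \cite{Grasmair} compute its solution paths for $L=I$. The value of a quadratic penalty problem as a function of the weight is studied in \cite{HK}. To our knowledge, these works neither bound the remainder in an expansion like \eqref{eq:LvL} independently of the operators nor locate the corner.

\subsection{Motivating examples}\label{sec:examples}
Two small problems with the $\ell_1$-norm show the limits of \eqref{eq:LvL}. The solutions can be verified with the conditions \eqref{eq:kkt} below.

\subsubsection*{A forward operator of large norm ($m=n$, $L=I$)}
Fix any $\kappa>0$, let $\tau=1$, and take
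\[
A=\begin{bmatrix}2&1\\ M&-(\kappa+2)M\end{bmatrix},\qquad b=\begin{bmatrix}3+5/\kappa\\0\end{bmatrix}.
\]
For every $M$, a relaxed solution is $\bar x_\kappa=(1+2/\kappa,1/\kappa)^T$, $\bar y_\kappa=(1,0)^T$. The left-hand side of \eqref{eq:LvL} is at most $\|b\|_2^2$, but the leading term on the right grows like $M^4$. So the remainder in \eqref{eq:LvL} has no bound that is independent of $A$.

\subsubsection*{A redundant regularization operator ($d>n$)}
Let $A=b=1$ and $L=(1,2)^T$. Then $\phi_\infty(\tau)=(1-\tau/3)_+$. The standard-form matrix $AL^\dagger=(1,2)/5$ has the Pareto curve $(1-2\tau/5)_+$, because the condition $y\in\operatorname{range}(L)$ has been lost. The reduction to $L=I$ can therefore fail when $L$ lacks full row rank, as two-dimensional difference operators do.

\subsection{Contributions}
We use the value of the penalty as the leading term, and study the remainder
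\begin{equation}\label{eq:E}
E_\kappa(\tau)=\phi_\infty(\tau)^2-\phi_\kappa(\tau)^2-\kappa\|L\bar x_\kappa-\bar y_\kappa\|_2^2 .
\end{equation}
For $L=I$ this amounts to replacing $\bar y_\kappa$ by $\bar x_\kappa$ in \eqref{eq:LvL}. Our bounds are expressed in terms of
\begin{equation}\label{eq:eta}
N=\max_{w\ne0}\frac{\|w\|^2}{\|w\|_2^2},\qquad \eta=\frac{N\|b\|_2^2}{\kappa\tau^2}.
\end{equation}
For the $\ell_p$-norm, $N=d^{2/p-1}$ if $p\le2$ and $N=1$ if $p\ge2$. We obtain the following results.

\begin{description}
\item[A sharp remainder, uniform in $A$ and $L$.] For every norm we determine the worst case of $E_\kappa$ up to absolute constants. For $\ell_p$-norms, $d\ge2$ and $\eta\le1$ it is of exact order $\eta^{\gamma(p)}\|b\|_2^2$, where
\begin{equation}\label{eq:gamma}
\gamma(p)=\begin{cases}p/(2-p)&\text{if }1\le p<4/3,\\ 2&\text{if }4/3\le p<\infty,\\ 1&\text{if }p=\infty.\end{cases}
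\end{equation}
When $\gamma(p)<2$, no other formula based on the relaxed solution and its residual achieves a better order.

\item[The expansion for general $L$.] For fixed $A$, $L$, $b$ and $\tau>0$ we show that $E_\kappa=\mathcal O(\kappa^{-2})$ for all $1\le p\le\infty$, with no assumption on ranks. This contains \eqref{eq:LvL}.

\item[Location of the corner.] A pronounced corner at height $\sigma$ moves by at most $2\sigma\sqrt{N/\kappa}$, and this order is attained. On the other hand, for $p<2$ and any given $\kappa$, the shapes of $\phi_\infty$ and $\phi_\kappa$ can be prescribed independently if the dimension is large enough.
\end{description}

\subsection{Outline}
Section~\ref{sec:analysis} contains the optimality conditions and a modulus of the norm that governs the remainder. Section~\ref{sec:value} proves the upper and lower bounds for $E_\kappa$. Section~\ref{sec:corner} deals with the corner, and section~\ref{sec:conclusion} lists some remaining questions.

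\section{Analysis of the relaxed problem}\label{sec:analysis}
This section collects the two tools that we need. We first derive two identities for $E_\kappa$, and then study how a norm grows along its own subgradient.

\subsection{Optimality conditions}
Both \eqref{eq:orig} and \eqref{eq:relaxed} are Euclidean projections onto the sum of a compact convex set and a subspace. Hence minimizers $\bar x_\infty$ and $(\bar x_\kappa,\bar y_\kappa)$ exist, and the vectors
\[
r_\infty=b-A\bar x_\infty,\qquad r_\kappa=b-A\bar x_\kappa,\qquad z_\kappa=\kappa(L\bar x_\kappa-\bar y_\kappa)
\]
do not depend on which minimizers are chosen. Let $\|\cdot\|_*$ be the dual norm. A feasible pair solves \eqref{eq:relaxed} if and only if
\begin{equation}\label{eq:kkt}
A^Tr_\kappa=L^Tz_\kappa,\qquad z_\kappa^T\bar y_\kappa=\tau\|z_\kappa\|_* .
\end{equation}
For $\tau>0$, Slater's condition holds in \eqref{eq:orig}. So a feasible $\bar x_\infty$ is optimal if and only if \eqref{eq:kkt} holds for $\kappa=\infty$, with $\bar y_\infty=L\bar x_\infty$ and some multiplier $z_\infty$, which need not be unique.

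For $0<\kappa\le\infty$ we have $b=r_\kappa+A\bar x_\kappa$, and \eqref{eq:kkt} gives
\begin{equation}\label{eq:energy}
\tau\|z_\kappa\|_*+\kappa^{-1}\|z_\kappa\|_2^2=r_\kappa^TA\bar x_\kappa\le\tfrac14\|b\|_2^2 .
\end{equation}
In particular $r_\kappa^TA\bar x_\kappa\ge0$, and therefore $\|A\bar x_\kappa\|_2\le\|b\|_2$.

\begin{lemma}\label{lem:identities}
Let $\tau>0$ and $0<\kappa<\infty$. For every minimizer $\bar x_\infty$ with multiplier $z_\infty$,
\begin{align}
E_\kappa&=\|r_\infty-r_\kappa\|_2^2+2z_\kappa^T(\bar y_\kappa-\bar y_\infty),\label{eq:id1}\\
2\kappa^{-1}z_\kappa^T(z_\infty-z_\kappa)&=E_\kappa+\|r_\infty-r_\kappa\|_2^2+2z_\infty^T(\bar y_\infty-\bar y_\kappa).\label{eq:id2}
\end{align}
All terms on the right-hand sides are nonnegative, and $\|z_\kappa\|_2\le\|z_\infty\|_2$.
\end{lemma}
\begin{proof}
By definition $E_\kappa=\|r_\infty\|_2^2-\|r_\kappa\|_2^2-2\kappa^{-1}\|z_\kappa\|_2^2$. Put $e=r_\infty-r_\kappa=A(\bar x_\kappa-\bar x_\infty)$. Then
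\[
\|r_\infty\|_2^2-\|r_\kappa\|_2^2=2r_\kappa^Te+\|e\|_2^2=2r_\infty^Te-\|e\|_2^2 .
\]
By \eqref{eq:kkt}, $r_\kappa^Te=z_\kappa^Tw$ and $r_\infty^Te=z_\infty^Tw$, where $w=L(\bar x_\kappa-\bar x_\infty)=\kappa^{-1}z_\kappa+\bar y_\kappa-\bar y_\infty$. Substitution gives both identities. The signs follow from the second condition in \eqref{eq:kkt}, because $\bar y_\kappa$ and $\bar y_\infty$ have norm at most $\tau$. Finally, \eqref{eq:id2} implies $\|z_\kappa\|_2^2\le z_\kappa^Tz_\infty$.
\end{proof}

\subsection{A modulus of the norm}
From \eqref{eq:eta} and duality we have
\begin{equation}\label{eq:N}
\|v\|\le\sqrt N\|v\|_2\le N\|v\|_*\qquad\text{for all }v\in\R^d,
\end{equation}
and the second inequality is an equality for some $v\neq0$.

\begin{definition}
A pair $(u,v)$ is \emph{aligned} if $\|u\|=\|v\|_*=u^Tv=1$. For $h,t\ge0$ we set
\[
D(u,v,h)=\|u+hv\|-1-h\|v\|_2^2,\qquad \omega(t)=\max_{(u,v)\text{ aligned}}D(u,v,t/N).
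\]
\end{definition}

Since $\|u+hv\|\ge v^T(u+hv)$, we have $D\ge0$. Thus $\omega$ is convex and nonnegative with $\omega(0)=0$, and so it is nondecreasing. By \eqref{eq:N} we also have $\omega(t)\le t$.

\begin{lemma}\label{lem:omega}
Consider the $\ell_p$-norm on $\R^d$, $d\ge2$, and let $\gamma=\gamma(p)$ be given by \eqref{eq:gamma}.
\begin{enumerate}
\item[(i)] For all $t\ge0$ we have $\omega(t)\le C_pt^{\gamma}$, with $C_p=(p-1)/2$ if $2<p<\infty$ and $C_p=1$ otherwise.
\item[(ii)] For $0<t\le1/5$ we have $\omega(t)\ge\frac{p-1}{18}t^\gamma$ if $1<p<4/3$, and $\omega(t)\ge t/8$ if $p\in\{1,\infty\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $h=t/N$.

(i) For $p\in\{1,\infty\}$ this is the bound $\omega(t)\le t$. For $2<p<\infty$ we use the standard smoothness estimate. The function $h\mapsto\|u+hv\|_p$ has derivative $\|v\|_2^2$ at $0$, and by H\"older's inequality its second derivative is at most $(p-1)\|v\|_p^2/\|u+hv\|_p\le p-1$. Taylor's formula gives the claim.

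Now let $1<p\le2$. Alignment means that $v_i=\operatorname{sign}(u_i)|u_i|^{p-1}$. The function $g(s)=(1+s)^p-1-ps$ satisfies $g(0)=g'(0)=0$, $g'(s)\le ps^{p-1}$ and $g''(s)\le2$ for $s\ge0$. Since $p\le\gamma\le2$, we get $g(s)\le\min\{s^p,s^2\}\le s^\gamma$. Using $\|w\|_p\le1+(\|w\|_p^p-1)/p$ with $w=u+hv$, we find
\[
D(u,v,h)\le\frac1p\sum_{u_i\ne0}|u_i|^p\,g\big(h|u_i|^{p-2}\big)\le h^\gamma\sum_{u_i\ne0}|u_i|^{p-\gamma(2-p)} .
\]
The last exponent lies in $[0,p]$. By H\"older's inequality the last sum is at most $d^{\gamma(2-p)/p}=N^\gamma$.

(ii) For $p=1$, the pair $u=e_1$, $v=(1,\frac12,\dots,\frac12)$ gives $D=h(d-1)/4\ge t/8$. For $p=\infty$, the pair $u=e_1+e_2$, $v=\frac34e_1+\frac14e_2$ gives $D=t/8$.

For $1<p<4/3$, put $a=h^{1/(2-p)}$ and $\mu=(d-1)a^p$. Since $N^\gamma=d$, we have $da^p=t^\gamma$, so $t^\gamma/2\le\mu\le1/5$. Take $u=((1-\mu)^{1/p},a,\dots,a)$ and the aligned $v$. Then $(u+hv)_i=\xi_iu_i$, where
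\[
1\le\xi_1=1+h(1-\mu)^{-(2-p)/p}\le\tfrac54,\qquad \xi_2=\dots=\xi_d=2 .
\]
Regard $\xi$ as a random variable with probabilities $u_i^p$, so that $D=(\mathbb E\xi^p)^{1/p}-\mathbb E\xi$. On $[1,2]$ the function $s^p$ has first derivative at most $p2^{p-1}$ and second derivative at least $p(p-1)2^{p-2}$. Hence
\[
D\ge\frac{\mathbb E\xi^p-(\mathbb E\xi)^p}{p2^{p-1}}\ge\frac{p-1}4\operatorname{Var}\xi=\frac{p-1}4\mu(1-\mu)(2-\xi_1)^2\ge\frac{9(p-1)}{160}t^\gamma ,
\]
and $9/160\ge1/18$.
\end{proof}

\begin{remark}
The threshold $4/3$ appears because the second derivative of $\|\cdot\|_p^p$ along its own gradient is a multiple of $\sum_i|u_i|^{3p-4}$. The same computation underlies Aronsson's $\infty$-harmonic function $|u_1|^{4/3}-|u_2|^{4/3}$ \cite{Aronsson}.
\end{remark}

\section{Uniform approximation of the value function}\label{sec:value}
In this section we bound the remainder \eqref{eq:E} and show that the bound has the right order. After that we fix the problem and let $\kappa\to\infty$.

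\subsection{The upper bound}
The following is our main theorem.

\begin{theorem}\label{thm:upper}
For every norm, all $A$, $L$, $b$ and all $\tau,\kappa>0$,
\[
\|A(\bar x_\kappa-\bar x_\infty)\|_2^2\;\le\;E_\kappa(\tau)\;\le\;\Big(\frac12\,\omega\Big(\frac\eta4\Big)+\frac{\eta^2}{16}\Big)\|b\|_2^2 .
\]
\end{theorem}
\begin{proof}
The first inequality follows from \eqref{eq:id1}. If $z_\kappa=0$, then $E_\kappa=0$ by \eqref{eq:id2}. Otherwise set
\[
\lambda=\|z_\kappa\|_*,\qquad u=\bar y_\kappa/\tau,\qquad v=z_\kappa/\lambda,\qquad h=\frac{\lambda}{\kappa\tau},\qquad\nu=\|v\|_2^2 .
\]
The pair $(u,v)$ is aligned by \eqref{eq:kkt}. Moreover, $L\bar x_\kappa=\tau(u+hv)$ and $\kappa^{-1}\|z_\kappa\|_2^2=\lambda\tau h\nu$. From \eqref{eq:energy} we obtain
\begin{equation}\label{eq:lambda}
r_\kappa^TA\bar x_\kappa=\lambda\tau(1+h\nu),\qquad\lambda\tau\le\tfrac14\|b\|_2^2,\qquad Nh\le\eta/4 .
\end{equation}

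We restore feasibility by shrinking $\bar x_\kappa$, because the effect of $A$ in this direction is controlled by $b$. Let $D=D(u,v,h)$ and
\[
\theta=\frac1{\|u+hv\|}=\frac1{1+h\nu+D}\le1 .
\]
Then $\theta\bar x_\kappa$ is feasible for \eqref{eq:orig}, and $(1-\theta)(1+h\nu)=h\nu+\theta D$. Expanding the square of $b-\theta A\bar x_\kappa=r_\kappa+(1-\theta)A\bar x_\kappa$ gives
\begin{equation}\label{eq:shrink}
\|b-\theta A\bar x_\kappa\|_2^2=\phi_\kappa(\tau)^2+\kappa^{-1}\|z_\kappa\|_2^2+2\lambda\tau\theta D+(1-\theta)^2\|A\bar x_\kappa\|_2^2 .
\end{equation}
The left-hand side is at least $\phi_\infty(\tau)^2$. By \eqref{eq:N} we have $1-\theta\le\theta^{-1}-1\le Nh$. Therefore
\begin{equation}\label{eq:aposteriori}
E_\kappa(\tau)\le2\lambda\tau\,\omega(Nh)+(Nh)^2\|b\|_2^2,
\end{equation}
and \eqref{eq:lambda} completes the proof.
\end{proof}

\begin{remark}
There is also a relative bound, which is useful where the residual is small. Let $\beta=\phi_\kappa(\tau)/\|b\|_2\le1$. Then $\lambda\tau\le r_\kappa^TA\bar x_\kappa\le\beta\|b\|_2^2$ and $Nh\le\beta\eta$. Since $\omega(\beta\eta)\le\beta\omega(\eta)$ by convexity, \eqref{eq:aposteriori} yields
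\[
E_\kappa(\tau)\le\big(2\omega(\eta)+\eta^2\big)\,\phi_\kappa(\tau)^2 .
\]
\end{remark}

\subsection{The lower bound}
Both terms in Theorem~\ref{thm:upper} are needed, already in standard form.

\begin{theorem}\label{thm:lower}
Fix a norm on $\R^d$, a vector $b\in\R^{d+1}$ and $\tau,\kappa>0$ with $0<\eta\le1$. Let $L=I$. Then
\[
\sup_AE_\kappa(\tau)\ge\max\Big\{\frac13\,\omega\Big(\frac\eta5\Big),\frac{\eta^2}{100}\Big\}\|b\|_2^2 .
\]
Moreover, every estimate of $\phi_\infty(\tau)^2$ that is a function of $(b,\tau,\kappa,\bar x_\kappa,\bar y_\kappa,r_\kappa)$ has a worst-case error, over $A$ and the relaxed minimizers, of at least $\frac16\omega(\eta/5)\|b\|_2^2$.
\end{theorem}
\begin{proof}
Replacing $(A,b,\tau,\kappa)$ by $(\tau A/\|b\|_2,\,b/\|b\|_2,\,1,\,\kappa\tau^2/\|b\|_2^2)$ leaves $\eta$ and $E_\kappa/\|b\|_2^2$ unchanged. After an orthogonal transformation we may thus assume that $b=e_1$, $\tau=1$ and $\kappa=N/\eta$.

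Let $(u,v)$ be aligned. Put $\lambda=1/5$, $h=\lambda/\kappa=\eta/(5N)$ and $w=u+hv$, and define $\nu$, $D$ and $\theta$ as in the previous proof. By \eqref{eq:N}, $h\nu\le1/5$ and $\theta\ge5/6$. As $\lambda(1+h\nu)\le6/25$, there is a $\rho\in(0,2/5]$ with $\rho(1-\rho)=\lambda(1+h\nu)$. Let $P$ be the orthogonal projector onto $w^\perp$, and set
\[
A_M=\begin{bmatrix}(\lambda/\rho)\,v^T\\ MP\end{bmatrix},\qquad M\ge0 .
\]
Then $A_Mw=(1-\rho)e_1$ and $A_M^T(\rho e_1)=\lambda v=\kappa(w-u)$. By \eqref{eq:kkt}, the pair $(\bar x_\kappa,\bar y_\kappa)=(w,u)$ solves the relaxed problem for every $M$, with $r_\kappa=\rho e_1$.

Let $M\to\infty$. The minimizers of \eqref{eq:orig} lie in the compact unit ball and satisfy $\|P\bar x_\infty\|_2\le1/M$, so all their limit points are multiples of $w$. The best feasible multiple is $\theta w$. Hence $\phi_\infty(1)\to1-\theta(1-\rho)=\|b-\theta A_Mw\|_2$, and \eqref{eq:shrink} shows that
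\[
E_\kappa(1)\to2\lambda\theta D+(1-\theta)^2(1-\rho)^2 .
\]
If we choose $(u,v)$ with $D=\omega(\eta/5)$, the first term is at least $\omega(\eta/5)/3$. If we choose it with $\nu=N$, then $\theta^{-1}\ge1+\eta/5$, so $1-\theta\ge\eta/6$ and the second term is at least $\eta^2/100$.

For the last claim we compare with $M=0$, where $\phi_\infty(1)=1-\lambda/\rho=1-\theta_0(1-\rho)$ with $\theta_0=1/(1+h\nu)\ge\theta$. This value and the limiting value above are both at least $\rho$, so their squares differ by at least
\[
2\rho(1-\rho)(\theta_0-\theta)=2\lambda\theta D\ge D/3 .
\]
The estimate receives the same input for all $M$. Its worst-case error is therefore at least $D/6$, and we take $D=\omega(\eta/5)$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} and Lemma~\ref{lem:omega} together give the exact order for $\ell_p$-norms.

\begin{corollary}\label{cor:lp}
For each $1\le p\le\infty$ there are constants $c,C>0$, depending only on $p$, such that for the $\ell_p$-norm on $\R^d$, $d\ge2$, and all $0<\eta\le1$,
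\[
c\,\eta^{\gamma(p)}\le\sup\frac{E_\kappa(\tau)}{\|b\|_2^2}\le C\,\eta^{\gamma(p)} .
\]
The supremum is over all problems with the given value of $\eta$. For $4/3\le p\le2$ one can take $c=1/100$ and $C=3/32$.
\end{corollary}

\begin{remark}
For $p\le2$, the factor $N$ in $\eta$ is what makes the corollary independent of the mesh. Suppose that we use the quadrature norms $d^{-1/p}\|\cdot\|_p$ and $d^{-1/2}\|\cdot\|_2$, with radius $\tau'$ and weight $\kappa'$. Then $\tau=d^{1/p}\tau'$ and $\kappa=\kappa'/d$, so that $\eta=\|b\|_2^2/(\kappa'\tau'^2)$.
\end{remark}

\subsection{The limit $\kappa\to\infty$ for a fixed problem}
The matrices in Theorem~\ref{thm:lower} change with $\kappa$. For a single problem the remainder is eventually of second order for every $p$.

\begin{theorem}\label{thm:fixed}
Fix $A$, $L$, $b$ and $\tau>0$.
\begin{enumerate}
\item[(i)] For the $\ell_p$-norm, $1\le p\le\infty$, we have $E_\kappa(\tau)=\mathcal O(\kappa^{-2})$ as $\kappa\to\infty$.
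\item[(ii)] If $LL^-=I$ for some matrix $L^-$, then $E_\kappa(\tau)\le\kappa^{-2}\|AL^-\|_2^4\,\phi_\kappa(\tau)^2$ for every norm and every $\kappa>0$.
\item[(iii)] For every norm, $\displaystyle\int_0^\infty\frac{E_\kappa(\tau)}{\eta\|b\|_2^2}\,\frac{d\kappa}\kappa\le\frac1{16}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\epsilon=1/\kappa$. By Lemma~\ref{lem:identities}, $z_\kappa$ is bounded uniformly in $\kappa$.

(i) First let $p\in\{1,\infty\}$. For $w\in\R^d$, let $\mathcal Z(w)$ be the set of all $z$ for which there are $x,y$ with
\[
Lx-y=w,\qquad A^T(b-Ax)=L^Tz,\qquad\|y\|\le\tau,\qquad z^Ty=\tau\|z\|_* .
\]
The last two conditions describe the union, over the faces of a polytope, of the product of the face and its normal cone. So the graph of $\mathcal Z$ is a finite union of convex polyhedra. For such a map, Robinson's theorem \cite[Prop.~1]{Robinson} gives a constant $C$ such that, for all sufficiently small $w$, every point of $\mathcal Z(w)$ is within distance $C\|w\|_2$ of a point of $\mathcal Z(0)$. Here $\mathcal Z(0)$ is the set of multipliers of \eqref{eq:orig}, and $z_\kappa\in\mathcal Z(\epsilon z_\kappa)$. For large $\kappa$ we can thus choose $z_\infty$ with $\|z_\infty-z_\kappa\|_2\le C\epsilon\|z_\kappa\|_2$. Then \eqref{eq:id2} gives $E_\kappa\le2C\epsilon^2\|z_\kappa\|_2^2$.

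Next let $1<p<\infty$, and fix $\bar x_\infty$ and $z_\infty$. Below, $c$ and $C$ are positive constants independent of $\kappa$. Put $\Delta=z_\infty^T(z_\infty-z_\kappa)$. Since $z_\kappa^T(z_\infty-z_\kappa)\le\Delta$, identity \eqref{eq:id2} gives
\begin{equation}\label{eq:Delta}
E_\kappa+\|r_\infty-r_\kappa\|_2^2+2z_\infty^T(\bar y_\infty-\bar y_\kappa)\le2\epsilon\Delta .
\end{equation}
If $z_\kappa=0$ then $E_\kappa=0$, so we may assume that $z_\kappa$, and hence $z_\infty$, is nonzero. With $\chi(s)=\operatorname{sign}(s)|s|^{p-1}$ acting entrywise, we can write
\[
\bar y_\kappa=\tau u,\quad z_\kappa=\lambda\chi(u),\qquad\bar y_\infty=\tau a,\quad z_\infty=\lambda_\infty\chi(a),\qquad\|u\|_p=\|a\|_p=1 ,
\]
where $\lambda=\|z_\kappa\|_*$ and $\lambda_\infty=\|z_\infty\|_*$. Then
\[
z_\infty^T(\bar y_\infty-\bar y_\kappa)=\lambda_\infty\tau\sum_i\Big(\frac{|u_i|^p}p-\frac{|a_i|^p}p-\chi(a_i)(u_i-a_i)\Big),
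\]
and every summand is nonnegative. Suppose that $a_i\ne0$. The strictly convex function $|s|^p/p$ is smooth near $a_i$, with positive second derivative. So for all $u_i\in[-1,1]$ the $i$th summand is at least $c(u_i-a_i)^2$, and $|\chi(u_i)-\chi(a_i)|\le C|u_i-a_i|$. With \eqref{eq:Delta} we get
\[
|\chi(u_i)-\chi(a_i)|\le C\sqrt{\epsilon\Delta}\qquad\text{whenever }a_i\ne0 .
\]
By \eqref{eq:energy}, $\lambda\tau=r_\kappa^T(b-r_\kappa)-\epsilon\|z_\kappa\|_2^2$ and $\lambda_\infty\tau=r_\infty^T(b-r_\infty)$. Hence \eqref{eq:Delta} also gives $|\lambda-\lambda_\infty|\le C(\sqrt{\epsilon\Delta}+\epsilon)$. Only the indices with $a_i\ne0$ contribute to $\Delta$, so $\Delta\le C(\sqrt{\epsilon\Delta}+\epsilon)$. It follows that $\Delta=\mathcal O(\epsilon)$, and $E_\kappa\le2\epsilon\Delta=\mathcal O(\epsilon^2)$.

(ii) Let $B=AL^-$. By \eqref{eq:kkt}, $B^Tr_\kappa=z_\kappa$. The point $x=\bar x_\kappa-\epsilon L^-z_\kappa$ satisfies $Lx=\bar y_\kappa$, so
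\[
\phi_\infty(\tau)^2\le\|r_\kappa+\epsilon Bz_\kappa\|_2^2=\phi_\kappa(\tau)^2+\epsilon\|z_\kappa\|_2^2+\epsilon^2\|BB^Tr_\kappa\|_2^2 .
\]
Now use $\|r_\kappa\|_2\le\phi_\kappa(\tau)$.

(iii) As a minimum of affine functions of $\kappa$, the value $\phi_\kappa(\tau)^2$ is concave, with supergradient $\kappa^{-2}\|z_\kappa\|_2^2$ (cf.\ \cite{HK,LvL}). So $G(\kappa)=\kappa(\phi_\infty(\tau)^2-\phi_\kappa(\tau)^2)\ge0$ is locally Lipschitz, and $G'=E_\kappa$ almost everywhere. By \eqref{eq:id2}, \eqref{eq:N} and \eqref{eq:energy},
\[
G(\kappa)=\kappa E_\kappa+\|z_\kappa\|_2^2\le2z_\kappa^Tz_\infty-\|z_\kappa\|_2^2\le\|z_\infty\|_2^2\le\frac{N\|b\|_2^4}{16\tau^2}.
\]
The same bound therefore holds for $\int_0^\infty E_\kappa\,d\kappa$. Dividing by $\kappa\eta\|b\|_2^2=N\|b\|_2^4/\tau^2$ gives the claim.
\end{proof}

\begin{remark}
We comment on the three parts in turn.
\begin{itemize}
\item For $L=I$ we have $A^T(b-A\bar y_\kappa)=(I+\kappa^{-1}A^TA)z_\kappa$, so (i) implies \eqref{eq:LvL}.
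\item The bound in (ii) is uniform in $\tau$. This can fail without full row rank. In the second example of section~\ref{sec:examples}, take $\kappa\ge1$ and $\tau=1/(6\kappa)$. Then $\bar x_\kappa=4/(15\kappa+3)$ and $\bar y_\kappa=(0,\tau)^T$, and $\kappa E_\kappa(\tau)\to1/90$ as $\kappa\to\infty$.
\item By (iii), the worst case for $p=1$ can occur only on a limited set of weights. Whatever $A$ and $L$ are, the set of $\log\kappa$ for which $E_\kappa(\tau)\ge\delta\eta\|b\|_2^2$ has measure at most $1/(16\delta)$.
\end{itemize}
\end{remark}

\section{The corner of the Pareto curve}\label{sec:corner}
We now ask which features of $\phi_\infty$ survive relaxation. One of them always does. The value $\phi_\kappa(\tau)$ equals $\min_x\|Ax-b\|_2$ if and only if some least-squares solution has $\|Lx\|\le\tau$. So all curves reach their minimum at the same \emph{endpoint}. We first give a condition under which a corner survives too, and then show that in general the endpoint is all that the shapes have in common.

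\subsection{Corners at a low residual level}
For $s>0$, we call $\tau$ an \emph{$s$-point} of a convex curve $\phi$ if it minimizes $\phi(\tau)+s\tau$ over $[0,\infty)$, that is, if $\phi$ has a supporting line of slope $-s$ there. A pronounced corner is a short interval that contains the $s$-points for a wide range of $s$. Put
\[
\alpha=N/\kappa,\qquad\psi(s)=\frac s{\sqrt{1+\alpha s^2}} .
\]
For $N=1$, this is the map by which SR3 transforms singular values \cite{Zheng,LvL}. It also governs the slopes of the Pareto curve.

\begin{theorem}\label{thm:stable}
Let the norm, $A$, $L$, $b$ and $\kappa>0$ be arbitrary. Let $s_1>s_2>0$, let $\tau_i$ be an $s_i$-point of $\phi_\infty$, and put $\sigma=\phi_\infty(\tau_1)$. If $2\psi(s_2)\le s\le\frac12\psi(s_1)$, then every $s$-point $\tau$ of $\phi_\kappa$ satisfies
\[
\tau_1-2\sigma\sqrt{N/\kappa}\;\le\;\tau\;\le\;\tau_2+\sigma\sqrt{N/\kappa}.
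\]
\end{theorem}
\begin{proof}
Write $\sigma_i=\phi_\infty(\tau_i)$ and $\psi_i=\psi(s_i)$. Since $s_1>s_2$, we have $\tau_1\le\tau_2$ and $\sigma_2\le\sigma_1=\sigma$. Take a relaxed solution at $\tau$ and put $t=\|L\bar x_\kappa\|$. Then $\phi_\infty(t)\le\|r_\kappa\|_2$ and $t-\tau\le\sqrt N\|L\bar x_\kappa-\bar y_\kappa\|_2$. The definition of $\tau_i$ and the Cauchy--Schwarz inequality give
\[
\sigma_i+s_i(\tau_i-\tau)\le\phi_\infty(t)+s_i(t-\tau)\le\sqrt{1+\alpha s_i^2}\;\phi_\kappa(\tau).
\]
The definition of $\tau$ gives $\phi_\kappa(\tau)+s(\tau-\tau_i)\le\phi_\kappa(\tau_i)\le\sigma_i$. Eliminating $\phi_\kappa(\tau)$, we obtain
\[
(s-\psi_i)(\tau-\tau_i)\le\sigma_i\Big(1-\frac{\psi_i}{s_i}\Big)\le\sigma\psi_i\sqrt\alpha ,
\]
where we used $1/\psi_i=(s_i^{-2}+\alpha)^{1/2}\le1/s_i+\sqrt\alpha$. The lower bound now follows from $\psi_1-s\ge\psi_1/2$, and the upper bound from $s-\psi_2\ge\psi_2$.
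\end{proof}

\begin{remark}
The range of $s$ is nonempty as soon as $s_2\le\frac16\min\{s_1,\sqrt{\kappa/N}\}$. The shift is small compared with $\tau_1$ when $\kappa\gg N\sigma^2/\tau_1^2$. These conditions involve the height of the corner and the slopes on either side of it, but not $\|A\|_2$. This offers an explanation for the agreement of the corners seen in \cite{LvL}.
\end{remark}

\begin{remark}
The order of the shift is optimal for every norm. Let $n=1$, and let $L$ be a column with $\|L\|=1$ and $\|L\|_2^2=1/N$. Take $A=(a,0)^T$ and $b=(a,\delta)^T$ with $0<\delta\sqrt\alpha<1$. Then
\[
\phi_\infty(\tau)^2=\delta^2+a^2(1-\tau)_+^2,\qquad\phi_\kappa(\tau)^2=\delta^2+\psi(a)^2(1-\tau)_+^2 .
\]
Choose $s_1=a/2$, $s=\psi(s_1)/2$ and $s_2$ small, and let $a\to\infty$. Then $\tau_1\to1$ and $\sigma\to2\delta/\sqrt3$, whereas $\tau\to1-\delta\sqrt{\alpha/3}$. In the limit the shift is $\frac12\sigma\sqrt{N/\kappa}$.
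\end{remark}

\subsection{Prescribing the Pareto curves}
Our last theorem is in the spirit of the result that any nonincreasing convergence curve is possible for GMRES \cite{GPS}. It prescribes the original curve and finitely many relaxed curves at once. We normalize their common endpoint to $1$.

\begin{theorem}\label{thm:any}
Let $1\le p<2$ and $K\ge1$. For $j=0,\dots,K$, let $A_j\in\R^{n_j\times n_j}$ be invertible, let $\|x_j\|_p=1$, and let
\[
f_j(\tau)=\min_{\|y\|_p\le\tau}\|A_j(y-x_j)\|_2 .
\]
There is a $\Gamma>1$ with the following property. Let $\delta>0$ and $\kappa_0=\infty$, and let $\kappa_1,\dots,\kappa_K\in(0,\infty)$ satisfy $\kappa_j\ge\Gamma\kappa_{j+1}$ for $1\le j<K$. Then there are a square invertible $A$, a vector $b$, and positive constants $c_0=1,c_1,\dots,c_K$ such that, with $L=I$ and the $\ell_p$-norm,
\[
c_jf_j\big((1+\delta)\tau\big)\le\phi_{\kappa_j}(\tau)\le c_jf_j(\tau)\qquad\text{for all }\tau\ge0,\quad j=0,\dots,K .
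\]
If $p=1$, one can take $\delta=0$, so that $\phi_{\kappa_j}=c_jf_j$ exactly.
\end{theorem}
\begin{proof}
Let $q>2$ be the exponent conjugate to $p$. Put $\epsilon_j=1/\kappa_j$, so that $\epsilon_0=0$, and $Q_j=(A_j^TA_j)^{-1}$. We will take $A=Q^{-1/2}$ and $b=Ax_*$ for a positive definite $Q$. For fixed $y$, the optimal $x$ in \eqref{eq:relaxed} has $z=\kappa(x-y)=Q^{-1}(x_*-x)$, so $x_*-y=(Q+\kappa^{-1}I)z$. Consequently,
\begin{equation}\label{eq:Qform}
\phi_{\kappa_j}(\tau)^2=\min_{\|y\|_p\le\tau}(y-x_*)^T(Q+\epsilon_jI)^{-1}(y-x_*),
\end{equation}
and this holds for $j=0$ too. The plan is to embed all given problems in one space, and to choose $Q$ so that the metric in \eqref{eq:Qform} singles out problem $j$.

\emph{Step 1: the embeddings.} Choose $v_j$ with $\|v_j\|_q=v_j^Tx_j=1$. Let $x_*=x_0\otimes\dots\otimes x_K$, and for $\zeta\in\R^{n_j}$ define
\[
J_j\zeta=x_0\otimes\dots\otimes\zeta\otimes\dots\otimes x_K,\qquad\tilde R_j\zeta=v_0\otimes\dots\otimes\zeta\otimes\dots\otimes v_K,
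\]
with $\zeta$ in position $j$. Then
\[
\|J_j\zeta\|_p=\|\zeta\|_p,\qquad\|\tilde R_j\zeta\|_q=\|\zeta\|_q,\qquad\tilde R_j^TJ_j=I,\qquad J_jx_j=x_* .
\]
Put $\tilde R=[\tilde R_0,\dots,\tilde R_K]$ and $B_{ij}=\tilde R_i^TJ_jQ_j$. Note that $B_{jj}=Q_j$.

\emph{Step 2: two Gram matrices.} We construct numbers $\beta_j>0$ with $\beta_0=1$, and symmetric block matrices $S\succ0$ and $W\succ\tilde R^T\tilde R$, such that
\begin{equation}\label{eq:pencil}
S_{ij}+\epsilon_jW_{ij}=\beta_jB_{ij}\qquad\text{for }0\le i,j\le K .
\end{equation}
With parameters $a,a'>0$, set $S_{00}=Q_0$, $W_{00}=a'I$, and for $j\ge1$
\[
\beta_j=a\sqrt{\epsilon_j},\qquad S_{jj}=\epsilon_jW_{jj}=\tfrac12\beta_jQ_j .
\]
For $i\ne j$ we use blocks of Loewner type, as in rational interpolation \cite{MayoAntoulas}:
\[
S_{ij}=\frac{\epsilon_j\beta_iB_{ji}^T-\epsilon_i\beta_jB_{ij}}{\epsilon_j-\epsilon_i},\qquad W_{ij}=\frac{\beta_jB_{ij}-\beta_iB_{ji}^T}{\epsilon_j-\epsilon_i}.
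\]
Symmetry and \eqref{eq:pencil} follow by substitution.

Let $S'$ and $W'$ be the submatrices with $i,j\ge1$. Scale block row and column $j$ of $S'/a$ by $\epsilon_j^{-1/4}$, and those of $W'/a$ by $\epsilon_j^{1/4}$. In both matrices the diagonal blocks become $Q_j/2$. For $1\le i<j$ and $\varrho=\epsilon_i/\epsilon_j\le1/\Gamma$, the $(i,j)$ blocks become
\[
\frac{\varrho^{1/4}B_{ji}^T-\varrho^{3/4}B_{ij}}{1-\varrho}\qquad\text{and}\qquad\frac{\varrho^{1/4}B_{ij}-\varrho^{3/4}B_{ji}^T}{1-\varrho},
\]
respectively. So if $\Gamma$ is large enough in terms of the $B_{ij}$, then $S'/a$ and $W'/a$ are positive definite. These two matrices do not depend on $a$, and neither do the blocks $S_{00}=Q_0$ and $S_{0j}=B_{j0}^T$. We can therefore take $a$ so large that $S\succ0$, by the Schur complement criterion, and that $W'$ minus the corresponding submatrix of $\tilde R^T\tilde R$ is positive definite. By the same criterion, $W\succ\tilde R^T\tilde R$ once $a'$ is large enough.

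\emph{Step 3: extra coordinates.} Write $W-\tilde R^T\tilde R=C^TC$ with $C=[C_0,\dots,C_K]$. Form $R=[R_0,\dots,R_K]$ by appending $k$ copies of $k^{-1/2}C$ below $\tilde R$. Extend $x_*$ and the $J_j$ by zero rows, keeping their names. Then $R^TR=W$ and $R_i^TJ_j$ is the same as in Step~1. The appended part of $R_j\zeta$ has $q$-norm $k^{1/q-1/2}\|C_j\zeta\|_q$. Since $q>2$, for large $k$ we have $\|R_j\zeta\|_q\le(1+\delta)\|\zeta\|_q$ for all $j$ and $\zeta$. If $q=\infty$, this holds even with $\delta=0$. By duality,
\begin{equation}\label{eq:contract}
\|R_j^Ty\|_p\le(1+\delta)\|y\|_p\qquad\text{for all }y .
\end{equation}

\emph{Step 4: the matrix $Q$.} Let $Y_j=\beta_jJ_jQ_j-\epsilon_jR_j$ and $Y=[Y_0,\dots,Y_K]$. By \eqref{eq:pencil}, $R^TY=S$. With $\Pi$ the orthogonal projector onto $\operatorname{range}(R)^\perp$, define
\[
Q=YS^{-1}Y^T+\Pi .
\]
If $\xi^TQ\xi=0$, then $\xi=R\zeta$ for some $\zeta$ and $0=Y^T\xi=S\zeta$, so $\xi=0$. Thus $Q\succ0$. Moreover $QR=Y$, which means that
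\begin{equation}\label{eq:interp}
(Q+\epsilon_jI)R_j=\beta_jJ_jQ_j\qquad\text{for }j=0,\dots,K .
\end{equation}

\emph{Step 5: the curves.} Fix $j$ and let $H=Q+\epsilon_jI$. By \eqref{eq:interp}, $R_j^THR_j=\beta_jQ_j$. For any vector $e$, restricting $\xi$ to the range of $R_j$ gives
\[
e^TH^{-1}e=\max_\xi\big(2\xi^Te-\xi^TH\xi\big)\ge\max_\zeta\big(2\zeta^TR_j^Te-\beta_j\zeta^TQ_j\zeta\big)=\beta_j^{-1}\|A_jR_j^Te\|_2^2 .
\]
Equality holds if $e\in\operatorname{range}(J_j)$, because then the maximizer $H^{-1}e$ lies in $\operatorname{range}(R_j)$ by \eqref{eq:interp}. Put $c_j=\beta_j^{-1/2}$ and take $e=y-x_*$, for which $R_j^Te=R_j^Ty-x_j$. Now \eqref{eq:Qform} and \eqref{eq:contract} give the lower bound of the theorem. For the upper bound take $y=J_jy_j$, where $y_j$ attains $f_j(\tau)$. This $y$ is feasible, and $e=J_j(y_j-x_j)$ is a case of equality.
\end{proof}

For $K=1$ the theorem places no condition on $\kappa_1$. This gives the negative answer to the question of \cite{LvL}.

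\begin{corollary}\label{cor:corner}
Let $p=1$, $L=I$, $\kappa>0$, $\varepsilon>0$ and $t_0,t_1\in(0,1)$. There are an invertible $A$, a vector $b$ and a constant $c>0$ such that both curves have endpoint $1$ and, for all $\tau\ge0$,
\[
0\le\phi_\infty(\tau)-(t_0-\tau)_+\le\varepsilon,\qquad0\le c^{-1}\phi_\kappa(\tau)-(t_1-\tau)_+\le\varepsilon .
\]
\end{corollary}
\begin{proof}
Take $A_j=\operatorname{diag}(1,\varepsilon)$ and $x_j=(t_j,1-t_j)^T$ for $j=0,1$. The first component of the residual gives $f_j(\tau)\ge(t_j-\tau)_+$. The point $y=(\min\{\tau,t_j\},0)^T$ gives $f_j(\tau)\le(t_j-\tau)_++\varepsilon$. Apply Theorem~\ref{thm:any}.
\end{proof}

Both curves are thus as close to a perfect L as we like, with corners at any two prescribed places, in either order.

\begin{remark}
We add three comments on the scope of Theorem~\ref{thm:any}.
\begin{itemize}
\item The size of $A$, and hence $N$, depends on the $\kappa_j$ and on the prescribed curves. There is therefore no conflict with Theorem~\ref{thm:stable}.
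\item The condition $p<2$ cannot be dropped. For $p\ge2$ we have $N=1$, and $\|b\|_2=f_0(0)$ is fixed. By Theorem~\ref{thm:upper}, \eqref{eq:energy} and \eqref{eq:N}, $\phi_\infty(\tau)-\phi_{\kappa_1}(\tau)\to0$ as $\kappa_1\to\infty$ for each $\tau>0$, uniformly in $A$ and its size. The conclusion would then force $f_1$ to be a multiple of $f_0$.
\item Plotting the data misfit $\|r_\kappa\|_2$ instead of $\phi_\kappa$, as in the experiments of \cite{LvL}, does not help. For $p=1$ and $j\ge1$, the point $y$ in Step~5 is optimal, so $z_{\kappa_j}=-H^{-1}e=R_j\zeta$ for some $\zeta$. Since $R^TQR=S$ and $R^TR=W$, we get $\|r_{\kappa_j}\|_2^2=\zeta^TS_{jj}\zeta=\epsilon_j\|z_{\kappa_j}\|_2^2$. Hence $\|r_{\kappa_j}\|_2=c_jf_j(\tau)/\sqrt2$.
\end{itemize}
\end{remark}

\section{Conclusion and outlook}\label{sec:conclusion}
We have strengthened the comparison of Pareto curves in \cite[Thm.~3.1]{LvL}. With the value of the penalty as its leading term, the expansion holds for every regularization operator, and its remainder is controlled by the single number $\eta$, which involves neither $A$ nor $L$. In section~\ref{sec:value} we found the exact worst-case order of the remainder for all $\ell_p$-norms. It is quadratic precisely when $4/3\le p<\infty$.

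In section~\ref{sec:corner} we showed that the relaxed curve locates a pronounced corner at height $\sigma$ to within $2\sigma\sqrt{N/\kappa}$. For $p=1$ and without such information, no fixed value of $\kappa$ locates the corner in all dimensions.

Two questions remain. We have proved Theorem~\ref{thm:fixed}(i) only for $\ell_p$-norms, and we do not know the best rate for a fixed problem with a group norm such as isotropic total variation. We also do not know the smallest dimension in which the curves of Theorem~\ref{thm:any} can be realized.

\begin{thebibliography}{99}
\bibitem{Aravkin} A.~Y. Aravkin, J.~V. Burke, and M.~P. Friedlander, \emph{Variational properties of value functions}, SIAM J. Optim., 23 (2013), pp.~1689--1717.

\bibitem{Aronsson} G.~Aronsson, \emph{On certain singular solutions of the partial differential equation $u_x^2u_{xx}+2u_xu_yu_{xy}+u_y^2u_{yy}=0$}, Manuscripta Math., 47 (1984), pp.~133--151.

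\bibitem{BeckTeboulle} A.~Beck and M.~Teboulle, \emph{Smoothing and first order methods: a unified framework}, SIAM J. Optim., 22 (2012), pp.~557--580.

\bibitem{BergFriedlander} E.~van den Berg and M.~P. Friedlander, \emph{Probing the Pareto frontier for basis pursuit solutions}, SIAM J. Sci. Comput., 31 (2008), pp.~890--912.

\bibitem{Grasmair} M.~Grasmair, T.~Klock, and V.~Naumova, \emph{Adaptive multi-penalty regularization based on a generalized Lasso path}, arXiv:1710.03971, 2017.

\bibitem{GPS} A.~Greenbaum, V.~Pt\'ak, and Z.~Strako\v{s}, \emph{Any nonincreasing convergence curve is possible for GMRES}, SIAM J. Matrix Anal. Appl., 17 (1996), pp.~465--469.

\bibitem{HansenOLeary} P.~C. Hansen and D.~P. O'Leary, \emph{The use of the L-curve in the regularization of discrete ill-posed problems}, SIAM J. Sci. Comput., 14 (1993), pp.~1487--1503.

\bibitem{HK} M.~Hinterm\"uller and K.~Kunisch, \emph{Path-following methods for a class of constrained minimization problems in function space}, SIAM J. Optim., 17 (2006), pp.~159--187.

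\bibitem{LvL} N.~Luiken and T.~van Leeuwen, \emph{Relaxed regularization for linear inverse problems}, SIAM J. Sci. Comput., 43 (2021), pp.~S269--S292. Theorem numbers refer to arXiv:2006.14987.

\bibitem{MayoAntoulas} A.~J. Mayo and A.~C. Antoulas, \emph{A framework for the solution of the generalized realization problem}, Linear Algebra Appl., 425 (2007), pp.~634--662.

\bibitem{Robinson} S.~M. Robinson, \emph{Some continuity properties of polyhedral multifunctions}, Math. Programming Stud., 14 (1981), pp.~206--214.

\bibitem{Tan} Z.~Tan, Y.~C. Eldar, A.~Beck, and A.~Nehorai, \emph{Smoothing and decomposition for analysis sparse recovery}, IEEE Trans. Signal Process., 62 (2014), pp.~1762--1774.

\bibitem{Zheng} P.~Zheng, T.~Askham, S.~L. Brunton, J.~N. Kutz, and A.~Y. Aravkin, \emph{A unified framework for sparse relaxed regularized regression: SR3}, IEEE Access, 7 (2019), pp.~1404--1423.
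\end{thebibliography}
\end{document}
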